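# When the Encoder Cannot Fix the Link: An Extremal Types Theorem for Contrastive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss converts cosine similarities into top-1 probabilities through a link function. The softmax link of InfoNCE is known to fit the scores of frozen encoders poorly, but during training the encoder can reshape those scores. We determine, for every continuous monotone link, how much of the mismatch survives this freedom when the number of negatives $K$ grows and the embedding dimension $d$ is $o(\log K/\log\log K)$. The answer follows the Fisher–Tippett–Gnedenko trichotomy. Suppose that some encoder lowers the expected log rank of the positive by $\alpha\log K$. In the worst case over data, the optimized loss then beats chance by a fraction of $\log K$ that tends to $\alpha$ for logits of Gumbel type, to the root $r$ of $r(1+\log(1/r))=\alpha$ for Fréchet type, and to $0$ for Weibull type. Softmax has Weibull type. Every Gumbel link, including the endpoint shortfall link, is optimal on all data up to $O(d\log d+\log\log K)$, even if it must embed into a circle while its competitors use $d$ dimensions.

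## 1. Introduction

Contrastive learning trains an encoder to pick out a related view of an example from among $K$ unrelated ones. The usual objective, InfoNCE, applies a softmax to cosine similarities (van den Oord et al., 2018). Its improvement over chance is a lower bound on mutual information and is at most $\log(K+1)$ (Poole et al., 2019).

Erol et al. (2026) observed that the softmax is a statistical model for the winning candidate, and that extreme value theory suggests other models. For bounded similarities they derived a logit proportional to $-\log(1-s)$. They found that blending it with the softmax improves held-out likelihood on frozen encoders, and they built the WEINCE loss on this blend. Their misspecification results keep the scores fixed. A trained encoder chooses the scores, so it might compensate for any reasonable link.

Existing theory does not say whether it can. Recovery results assume a link matched to the data (Zimmermann et al., 2021). Consistency results optimize over all scoring functions (Li et al., 2026a), and approximation bounds treat inner-product scores under a bounded density ratio (Li et al., 2026b). Work on dimension limits concerns which rankings or margins an embedding can realize (Arvanitakis et al., 2026; Bangachev et al., 2026). Heavy-tailed kernels have long been used to relieve crowding in low dimension (van der Maaten & Hinton, 2008; Hu et al., 2023), but we know of no characterization of the kernels that suffice.

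We show that, to first order in $\log K$, the encoder compensates for everything about a link in a domain of attraction except its extreme value type. The paper makes three contributions. First, we compute the exact worst-case efficiency of each of the three types. Second, we give a formula for the efficiency of an arbitrary link, and a necessary and sufficient condition for a link to lose nothing. Third, we prove bounds at finite $K$ showing that one fixed shortfall link is near-optimal on all data, whereas softmax fails whenever the augmentations have a spectral gap that is not too small.

## 2. Revisiting Link Selection with a Learned Encoder

Throughout, $K\ge20$, $N=K+1$, $L=\log N$ and $d\ge2$. A *pair law* $P$ is the law of an exchangeable pair of views $(X,Y_0)$ in a standard Borel space whose marginal $\mu$ has no atoms. The negatives $Y_1,\dots,Y_K$ are drawn independently from $\mu$. An *encoder* is a measurable map $f$ into the unit sphere $S^{d-1}$, and $s_i=\langle f(X),f(Y_i)\rangle$.

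### 2.1 What a Link Can Attain

**Definition 2.1 (Information of a link).** A *link* is a continuous nondecreasing map $T:[-1,1)\to\mathbb R$, extended to $s=1$ by its possibly infinite limit. A temperature $\tau>0$ and a cap $h\in\mathbb R$ give logits $\ell_i=\min\{T(s_i)/\tau,h\}$. Set
$$
I^T_{d,K}(P)=\sup_{f,\tau,h}\ \mathbb E\log\frac{Ne^{\ell_0}}{\sum_{i=0}^Ke^{\ell_i}} .
$$

Thus $L-I^T_{d,K}(P)$ is the optimal population loss. The cap plays the role of the clipping that unbounded links require. InfoNCE has $T(s)=s$.

To judge a link we need a benchmark that involves no link.

**Definition 2.2 (Retrieval gain).** Let $\mathrm{rank}=\#\{0\le i\le K:s_i\ge s_0\}$. Set
$$
R(f)=\mathbb E\log\frac N{\mathrm{rank}},\qquad R_{d,K}(P)=\sup_fR(f).
$$

Logits that are nondecreasing in similarity give the positive probability at most $1/\mathrm{rank}$. Therefore
$$
0\le I^T_{d,K}(P)\le R_{d,K}(P)\le L. \tag{2.1}
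$$
The same upper bound holds for links that vary with the anchor and the batch, such as WEINCE. We can now state the question.

> *Once the encoder and the temperature are optimized, how much of the available retrieval gain does a given link convert into likelihood?*

For a sequence of dimensions $d=d(K)$ and $0<\alpha\le1$, define the *efficiency*
$$
e_T(\alpha)=\inf\Big\{\liminf_{K\to\infty}\frac{I^T_{d,K}(P_K)}L\ :\ \liminf_{K\to\infty}\frac{R_{d,K}(P_K)}L\ge\alpha\Big\},
$$
where the infimum is over sequences of pair laws.

### 2.2 An Efficiency Trichotomy

Call $v=-\log\frac{1-s}2\in[0,\infty]$ the *depth* of a pair with similarity $s$. Its Euclidean distance is $2e^{-v/2}$. In this coordinate the link is $g(v)=T(1-2e^{-v})$.

**Definition 2.3 (Type of a link).** The link has index $\xi$ if, for some positive function $\sigma$ and all $x\in\mathbb R$,
$$
\lim_{v\to\infty}\frac{g(v+x)-g(v)}{\sigma(v)}=\frac{e^{\xi x}-1}{\xi}, \tag{2.2}
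$$
where the right side is $x$ when $\xi=0$. Its type is *Gumbel* if $\xi=0$, *Fréchet* if $\xi>0$, and *Weibull* if $\xi<0$.

Condition (2.2) says exactly that $T(S)$, for $S$ uniform on $[-1,1]$, is in the max-domain of attraction of index $\xi$ (de Haan & Ferreira, 2006, Theorem 1.1.6). The type thus describes the *logit* of a random negative. Erol et al. name a link after the utility tail that it is designed for, so two of the names are interchanged here. Softmax leaves a Weibull score tail unchanged, and the shortfall link turns it into a Gumbel tail.

**Theorem 2.4 (Extremal types for links).** *Let $d=o(L/\log L)$ and $0<\alpha\le1$.*

1. *If $T$ has Gumbel type, then $e_T(\alpha)=\alpha$.*
2. *If $T$ has Fréchet type, then $e_T(\alpha)$ is the unique $r\in(0,1]$ with $r(1+\log(1/r))=\alpha$.*
3. *If $T$ has Weibull type, then $e_T(\alpha)=0$.*

At $\alpha=1/2$ the three efficiencies are $0.5$, about $0.187$, and $0$. Neither $d$ nor $|\xi|$ enters. Boundedness of the logit does not decide the matter either: $g(v)=-1/(1+v)$ is bounded and has Gumbel type, while Fréchet links are unbounded and lossy.

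**Table 1.** The three types. The functional $V_T$ is defined in Section 2.3.

| Type | Example $T(s)$ | $V_T(J)$ | $e_T(\alpha)$ |
|---|---|---|---|
| Gumbel | $-\log(1-s)$ | $\mathbb EJ$ | $\alpha$ |
| Fréchet | $(1-s)^{-\xi}$ | $\max_t t\,\mathbb P(J\ge t)$ | $r$, where $r(1+\log\frac1r)=\alpha$ |
| Weibull | $s$ | $\operatorname{ess\,inf}J$ | $0$ |

### 2.3 The Efficiency of an Arbitrary Link

Theorem 2.4 follows from a formula that needs no tail assumption. The relevant feature of the data is how the strength of a positive pair varies.

Let $J$ be a random variable in $[0,1]$. We say that $P$ has *profile* $J$ if $P=\mathbb E P_J$, where each $P_t$ is exchangeable with marginal $\mu$ and
$$
P_t\le N^t\,\mu\otimes\mu\qquad\text{for }t<1 .
$$
The canonical example is the *prefix law*. There $X$ is an infinite string of fair bits, and $Y_0$ copies the first $\lfloor J\log_2N\rfloor$ bits and resamples the rest, with $J$ independent of the bits.

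A pair of strength $t$ should receive a logit of about $tL$. The next definition measures how closely a link can follow this target when depths are controlled only up to an additive error $W$.

**Definition 2.5 (Value of a link).** Let $\mathcal G$ be the set of functions $\min\{ag+b,h\}$ on $[0,\infty]$, with $a>0$ and $b,h\in\mathbb R$. A pair $(G,u)$, with $G\in\mathcal G$ and $u:[0,1]\to[0,\infty]$ nondecreasing, is *$W$-admissible* if
$$
G(u(t)+W)\le t\qquad\text{for all }t\in[0,1].
$$
Let $V_{T,W}(J)$ be the supremum of $\mathbb E\,G(u(J))$ over such pairs, and let $V_T(J)=\inf_{W>0}V_{T,W}(J)$.

**Theorem 2.6 (Arbitrary links).** *Fix any link $T$.*

*(a) Fix the law of $J$ and let $d=o(L)$. Then $I^T_{d,K}(P)\le(V_T(J)+o(1))L$, uniformly over pair laws with profile $J$.*

*(b) The prefix law attains this bound: $I^T_{d,K}/L\to V_T(J)$.*

*(c) If $d=o(L/\log L)$, then*
$$
e_T(\alpha)=\sup_{\beta<\alpha}\ \inf\{V_T(J):\mathbb EJ\ge\beta\}.
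$$

**Proposition 2.7 (Values of the three types).** *If $T$ has Gumbel, Fréchet or Weibull type, then $V_T(J)$ is given by Table 1.*

So a Gumbel link uses every strength, a Fréchet link must commit to one threshold, and a Weibull link is limited by the weakest positives. For example, suppose that a fixed fraction $\epsilon>0$ of the pairs is mismatched, meaning $P\ge\epsilon\,\mu\otimes\mu$. Then $P$ has a Bernoulli$(1-\epsilon)$ profile, so InfoNCE attains only $o(L)$ however good the other pairs are.

**Corollary 2.8 (Lossless links).** *Let $d=o(L/\log L)$. Then $e_T(\alpha)=\alpha$ for all $\alpha$ if and only if*
$$
\inf_{\substack{0\le v_1<v_2<\infty\\ g(v_1)<g(v_2)}}\ \frac{\max_{v_1\le v\le v_2}\,\big(g(v+1)-g(v)\big)}{g(v_2)-g(v_1)}=0. \tag{2.3}
$$

Appendix A proves Theorems 2.4 and 2.6 and Proposition 2.7. Appendix B proves the corollary.

## 3. Shortfall Versus Softmax: Guarantees at Finite $K$

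**A fixed Gumbel link is universal.** The first case of Theorem 2.4 has a nonasymptotic form.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every Gumbel link $T$, every pair law $P$ and all $d$ and $K$,*
$$
I^T_{2,K}(P)\ \ge\ R_{d,K}(P)-C(d\log d+\log L).
$$

The left side uses embeddings into a circle. The right side bounds every monotone link in dimension $d$, including adaptive ones.

**Implications for WEINCE.** The blend $T_\lambda(s)=(1-\lambda)s-\lambda\log(1-s)$ of Erol et al. has Gumbel type for every $\lambda\in(0,1]$, and index $-1$ at $\lambda=0$. Its efficiency therefore jumps from $0$ to $\alpha$ as soon as $\lambda>0$. Choosing the link anchor by anchor can improve on the optimal loss of a fixed blend by at most $C(d\log d+\log L)$.

Theorem 3.1 also controls the learned representation. If an encoder $f$ in dimension $d$ comes within $\varepsilon$ of the optimal loss of a Gumbel link, then the argument for (2.1) gives
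$$
R(f)\ge R_{d,K}(P)-\varepsilon-C(d\log d+\log L).
$$
Softmax has no such guarantee. On the prefix law with a Bernoulli$(1-\epsilon)$ profile, a constant encoder is within $o(L)$ of the optimal InfoNCE loss, although a gain of $(1-\epsilon-o(1))L$ is available.

**Softmax also fails without mismatched pairs.** Say that $P$ has spectral gap at least $\gamma\in(0,1]$ if $\mathbb E(\phi(X)-\phi(Y_0))^2\ge\gamma\,\mathbb E(\phi(X)-\phi(Y_1))^2$ for all bounded measurable $\phi$.

**Theorem 3.2.** *For every Weibull link $T$ there is a constant $C_T$ such that $I^T_{d,K}(P)\le C_T\,d\log(L/\gamma)$ whenever $P$ has spectral gap at least $\gamma$.*

The proof is in Appendix C. For plain softmax with infinitely many negatives, a bound of this kind can also be derived from the self-coupling inequality of Zou et al. (2026).

**Example 3.3 (Independent bit noise).** Let $X$ be a string of fair bits, and let $Y_0$ resample each bit independently with probability $L^{-2}$. The Fourier expansion shows that the spectral gap is $L^{-2}$. Hence every Weibull link has optimal loss $\log K-O(d\log\log K)$. On the other hand, the first $\lfloor2L\rfloor$ bits agree with probability at least $1-2/L$. Proposition A.6, applied to the prefix hierarchy of Section A.7, then gives every Gumbel link an optimal loss of $O(\log\log K)$.

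## 4. Conclusion

When the embedding dimension is small compared with $\log K$, the first-order worst-case performance of a contrastive loss is an explicit functional of its link. For links in a domain of attraction it depends only on the extreme value type. Of the three types only Gumbel loses nothing, which justifies the shortfall correction without a random utility model.

These results concern population losses and unrestricted shared encoders, and the constructions may use very small distances. They do not describe gradient training, linear probes, or the retrieval quality of exact softmax minimizers. The trichotomy also does not cover $d\gtrsim\log K$, which includes the experiments of Erol et al. The proof of Theorem 2.6(a) uses $d$ only through covering numbers, so that bound does hold in any ambient dimension for encoders whose range has doubling dimension $o(\log K)$.

## References

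- Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- de Haan, L. and Ferreira, A. *Extreme Value Theory: An Introduction*. Springer, 2006.
- Elias, P. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory*, 1975.
- Erol, M., Evren, S., Ozel, O., Morgan, A., Ryu, J. J., and Zheng, L. When softmax fails at the top: Extreme-value corrections for InfoNCE. *ICML*, 2026. arXiv:2606.00262.
- Hersch, J. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 1970.
- Hu, T., Liu, Z., Zhou, F., Wang, W., and Huang, W. Your contrastive learning is secretly doing stochastic neighbor embedding. *ICLR*, 2023.
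- Laugesen, R. S. Well-posedness of Hersch–Szegő's center of mass by hyperbolic energy minimization. *Ann. Math. Québec*, 2021.
- Li, Y., Wei, X., Yang, T., and Ying, Y. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026a.
- Li, Y., Zhang, Z., Ying, Y., and Zhou, D.-X. Approximation in contrastive representation learning. arXiv:2610.15388, 2026b.
- Miller, G. L., Teng, S.-H., Thurston, W., and Vavasis, S. A. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.
- Poole, B., Ozair, S., van den Oord, A., Alemi, A., and Tucker, G. On variational bounds of mutual information. *ICML*, 2019.
- Stone, C. J. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- van den Oord, A., Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- van der Maaten, L. and Hinton, G. Visualizing data using t-SNE. *JMLR*, 2008.
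- Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., and Brendel, W. Contrastive learning inverts the data generating process. *ICML*, 2021.
- Zou, J., Chen, J., Özgür, A., and Wang, J. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

## A. Proof of the Extremal Types Theorem

### A.1 Proof Structure

There are four parts.

1. **Encoders to hierarchies** (Proposition A.5). The ranks of any encoder are nearly preserved by a system of nested partitions.
2. **Hierarchies to the circle** (Proposition A.6). Nested partitions can be placed on a circle so that a given link attains $V_T$.
3. **The converse** (Section A.5). Any encoder yields, for most anchors, an admissible pair that performs almost as well.
4. **Evaluation** (Section A.6). We compute $V_T$ for each type.

We record two properties of Definition 2.5. Since $G\equiv0$ belongs to $\mathcal G$, we have $0\le V_{T,W}(J)\le\mathbb EJ$. Also,
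$$
J'\le J+\eta\ \text{ a.s.}\quad\Longrightarrow\quad V_{T,W}(J')\le V_{T,W}(J)+\eta, \tag{A.1}
$$
because if $(G,u)$ is admissible, so is $\big(G-\eta,\ t\mapsto u(\min\{t+\eta,1\})\big)$.

Up to an irrelevant additive constant, the logits in Definition 2.1 are exactly the functions $L\,G(\text{depth})$ with $G\in\mathcal G$. We write $B(z,r)$ for a closed Euclidean ball.

### A.2 Classical Tools

**Lemma A.1** (de Haan & Ferreira, 2006, Corollary 1.2.10). *If $\xi>0$, then $g(\infty)=\infty$ and $g(v+1)/g(v)\to e^\xi$. If $\xi<0$, then $g(\infty)<\infty$ and $\frac{g(\infty)-g(v+1)}{g(\infty)-g(v)}\to e^\xi$.*

Adding a constant to $g$ changes nothing. We normalize $g(0)=0$ in the Fréchet case. In the Weibull case we normalize $g(\infty)=0$, so that $g<0$ on $[0,\infty)$. Iterating Lemma A.1 and using monotonicity, for each $\kappa\in(0,1)$ we obtain $W$ such that, for all $v\ge0$,
$$
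g(v)\le\kappa\,g(v+W)\ \ \text{(Fréchet)},\qquad |g(v+W)|\le\kappa\,|g(v)|\ \ \text{(Weibull)}. \tag{A.2}
$$

**Lemma A.2** (Hersch, 1970; see Laugesen, 2021). *For every nonzero finite atomless Borel measure $\nu$ on $S^d$ there is a Möbius transformation $\phi$ of $S^d$ with $\int\phi\,d\nu=0$. It is unique up to composition with an orthogonal map.*

The next two lemmas are standard, and we include their proofs. The first is the cone argument of Stone (1977).

**Lemma A.3 (Bounded overlap).** *Let $\nu$ be an atomless probability measure on $S^d$, and let $q(z,w)=\nu(B(z,|z-w|))$. Then $\nu\{z:q(z,w)\le\delta\}\le5^{d+1}\delta$ for all $w\in S^d$ and $\delta>0$.*

*Proof.* A $\frac12$-net of directions covers $\mathbb R^{d+1}\setminus\{w\}$ by at most $5^{d+1}$ cones with apex $w$ and angular diameter at most $\pi/3$. Let $E$ be the part of the set in one cone. If $z,z'\in E$ and $|z'-w|\le|z-w|$, then $|z'-z|\le|z-w|$. Hence $\{z'\in E:|z'-w|\le|z-w|\}$ has mass at most $\delta$. These sets increase to $E$, so $\nu(E)\le\delta$. ∎

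**Lemma A.4 (Doubling at a fixed scale).** *Let $\nu$ be a finite measure on $\mathbb R^d$, $r>0$ and $\Gamma\ge1$. Then*
$$
\int\frac{\nu(B(z,\Gamma r))}{\nu(B(z,r))}\,d\nu(z)\le(4\Gamma+1)^d\,\nu(\mathbb R^d).
$$

*Proof.* By Fubini, the left side is $\int d\nu(w)\int_{B(w,\Gamma r)}\nu(B(z,r))^{-1}d\nu(z)$. Partition $B(w,\Gamma r)$ into at most $(4\Gamma+1)^d$ sets of diameter at most $r$. Each contributes at most $1$ to the inner integral. ∎

### A.3 From Encoders to Hierarchies

A *hierarchy* of height $M\le L$ is a nested sequence of finite measurable partitions $\mathcal P_0,\dots,\mathcal P_M$ of the view space, where $\mathcal P_0$ is trivial and every cell of $\mathcal P_j$ has mass at most $e^{-j}$. The *level* $\Lambda(x,y)$ is the largest $j$ for which $x$ and $y$ share a cell of $\mathcal P_j$. We write $\Lambda=\Lambda(X,Y_0)$.

The construction below applies the random sphere separators of Miller et al. (1997) recursively. Their conformal centering removes the need for any regularity of the embedded distribution.

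**Proposition A.5.** *For every encoder $f$ in dimension $d$, some hierarchy satisfies $\mathbb E\Lambda\ge R(f)-C(d\log d+\log L)$, where $C$ is an absolute constant.*

*Proof.* Let $M=\lfloor L\rfloor$, and regard the law $\nu$ of $f(X)$ as a measure on $S^d\supset S^{d-1}$.

**Step 1: Ranks and cap masses.** We may assume that $\nu$ is atomless. Indeed, $\mu$ is atomless, so the preimage of each atom can be spread over an arbitrarily short arc. Strict inequalities between similarities survive small perturbations. By Fatou's lemma, a small enough perturbation lowers $R(f)$ by at most $1$.

With $q$ as in Lemma A.3, let $\rho(z,w)$ be the largest integer $j\le M$ with $q(z,w)\le e^{-j}$. Evaluate $q$ and $\rho$ at $(f(X),f(Y_0))$. Given $(X,Y_0)$, the rank is $1+\mathrm{Bin}(K,q)$, so
$$
\mathbb E[N/\mathrm{rank}\mid X,Y_0]\le\min\{N,1/q\}\le e^{\rho+1}.
$$
Jensen's inequality gives $R(f)\le\mathbb E\rho+1$. Note that $B_j(z)=\{w\in S^d:q(z,w)\le e^{-j}\}$ is a spherical cap, possibly degenerate, that contains $z$.

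**Step 2: Random splitting.** Start with the single cell $S^d$. Call a cell $Q$ *active* if $\nu(Q)>e^{-M}$. For an active cell, let $\phi_Q$ be given by Lemma A.2 for $\nu|_Q$. Split $Q$ according to the sign of $\langle\phi_Q(\cdot),\zeta\rangle$, where $\zeta$ is a fresh standard Gaussian vector, and recurse.

Two points of $Q$ are separated with probability $\theta/\pi$, where $\theta$ is the angle between their images under $\phi_Q$. Since $\theta\ge1-\cos\theta$ and $\int_Q\phi_Q\,d\nu=0$, the expected mass separated from any fixed $z\in Q$ is at least $\nu(Q)/\pi$. Once the cell of $z$ has mass at most $ey$, it can lose at most $ey$ in total. Hence, for every $z$ and $y>0$,
$$
\mathbb E\,\#\{\text{active }Q\ni z:\ y<\nu(Q)\le ey\}\le e\pi. \tag{A.3}
$$
Integrating over $z$ gives $\mathbb E\sum_{Q\text{ active}}\nu(Q)\le e\pi M$, so the recursion stops almost surely. Let $\mathcal P_j$ consist of the preimages under $f$ of the maximal cells of mass at most $e^{-j}$. This is a hierarchy.

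**Step 3: Most caps stay small.** Let $a_{Q,j}(z)$ be the normalized surface area of the cap $\phi_Q(B_j(z))$. Fubini and Lemma A.3 give $\int a_{Q,j}\,d\nu\le5^{d+1}e^{-j}$.

Put $D=5^{d+1}M^3$. Call an active cell $Q\ni z$ *bad for $z$* if $a_{Q,j}(z)>De^{-j}/\nu(Q)$ for some $1\le j\le M$. By Markov's inequality, $Q$ is bad for a set of mass at most $\nu(Q)/M^2$. So the probability that some cell is bad for $f(X)$ is at most $e\pi/M$. This event contributes at most $e\pi$ to $\mathbb E(\rho-\Lambda)_+$.

**Step 4: Early separation is rare.** A cap of angular radius $r$ has normalized area at least $(r/\pi)^d$, because $\sin(ct)\ge c\sin t$ for $c\in[0,1]$ and $t\in[0,\pi]$. Two points in a cap of area $a$ are therefore separated by a random hyperplane with probability at most $2a^{1/d}$.

Fix $z,w$ with $\rho(z,w)=j\ge1$, so that both lie in $B_j(z)$. Let $t\ge0$ be an integer. If their level is below $j-t$, they are separated when a cell of mass greater than $e^{t-j}$ is split. A cell with mass in $(e^{i-j},e^{i+1-j}]$ that is not bad for $z$ separates them with conditional probability at most $2(De^{-i})^{1/d}$. By (A.3), the probability that their level is below $j-t$ and no cell is bad for $z$ is at most
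$$
2e\pi\sum_{i\ge t}(De^{-i})^{1/d}\le4e\pi d\,(De^{-t})^{1/d}.
$$
Summing the minimum of this bound and $1$ over $t\ge0$ gives
$$
\mathbb E(\rho-\Lambda)_+\le e\pi+d\log(4e\pi d)+\log D+2d+1=O(d\log d+\log L).
$$
Some realization of the splits does at least as well as this average. ∎

### A.4 From Hierarchies to the Circle

We embed a hierarchy as a Cantor set whose scales are chosen for the link. The logarithmic error below is the familiar cost of spreading probability evenly over scales (Elias, 1975).

**Proposition A.6.** *For every link and every hierarchy, $I^T_{2,K}(P)\ge L\,V_T(\Lambda/L)-\log(L+2)$.*

*Proof.* Let $M$ be the height, and let $D\ge2$ bound the number of children of a cell. Put $w=2\log(8D)$ and $W=(M+1)w$. Fix a $W$-admissible pair $(G,u)$. It suffices to prove the bound with $\mathbb E\,G(u(\Lambda/L))$ in place of $V_T(\Lambda/L)$. By truncation and monotone convergence, we may assume that $u$ is finite. We may also replace $G$ by $\min\{G,M/L\}$, which leaves $G(u(j/L))$ unchanged for $j\le M$.

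**Step 1: The encoder.** Let $r_j=\exp\big(-(u(j/L)+jw)/2\big)$, so that $r_0\le1$ and $r_{j+1}\le r_j/(8D)$. Let $c_j(x)\in\{0,\dots,D-1\}$ number the $\mathcal P_{j+1}$-cell of $x$ among its siblings. Map $x$ to the point of the circle with angle $D^{-1}\sum_{j<M}c_j(x)r_j$.

If $\Lambda(x,y)=j<M$, the two angles differ by an amount in $[r_j/(2D),r_j]$. The distance is then in $[r_j/(4D),r_j]$, so the depth is in $[u(j/L),u(j/L)+W]$. If $j=M$, the depth is infinite. In both cases the logit $\ell=L\,G(\text{depth})$ satisfies
$$
L\,G(u(j/L))\le\ell(x,y)\le j .
$$

**Step 2: The denominator.** We have $e^{\ell_0}\le N$. A negative has level at least $j$ with probability at most $e^{-j}$, so $\mathbb Ee^{\ell_1}\le M+1$. By Jensen's inequality, $\mathbb E\log\big(\frac1N\sum_ie^{\ell_i}\big)\le\log(M+2)$. Subtract this from $\mathbb E\ell_0\ge L\,\mathbb EG(u(\Lambda/L))$. ∎

### A.5 The Converse

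In low dimension, enlarging a ball by a constant factor should change its mass by a factor $N^{o(1)}$. This is the source of the tolerance $W$. Lemma A.4 gives such a statement only at radii fixed in advance, whereas each anchor has its own relevant radii. We use exchangeability to show that the two views of a positive pair usually have comparable denominators, and then apply the lemma within classes of comparable views.

*Proof of Theorem 2.6(a).* Fix $W>0$ and $\eta\le1/4$ with $1/\eta$ an integer. Round $J$ up to a multiple of $\eta$. The result is still a profile of $P$, and by (A.1) the rounding raises $V_{T,W}$ by at most $\eta$. We keep the name $J$ for it, and let $p$ be its smallest positive point mass.

Realize $(X,Y_0,J)$ jointly, independently of the negatives. Then $J$ is independent of $X$. Given $X=x$ and $J=t<1$, the law of $Y_0$ is at most $N^t\mu$.

Fix an encoder and logits $L\,G(\Delta)$, where $G\in\mathcal G$ and $\Delta(x,y)$ is the depth. Write $\Delta_0=\Delta(X,Y_0)$ and
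$$
\iota=\frac1L\log\frac{Ne^{\ell_0}}{\sum_ie^{\ell_i}}\le1 .
$$
We may assume that $\mathbb E\iota\ge0$. Every $o(1)$ below is uniform in $P$, $f$ and $G$.

**Step 1: A proxy for the denominator.** Let $m_x(v)=\mu\{y:\Delta(x,y)\ge v\}$, and define
$$
c(x)=\max\Big\{G(v)+\tfrac1L\log m_x(v)\ :\ v\in[0,\infty],\ m_x(v)\ge N^{\eta-1}\Big\},\qquad G_x=G-c(x).
$$
The maximum exists because $m_x(0)=1$ and $m_x$ is upper semicontinuous. By definition,
$$
m_x(v)\le\max\{N^{-G_x(v)},N^{\eta-1}\}\qquad\text{for all }v. \tag{A.4}
$$
At the maximizing $v$, the number of negatives of depth at least $v$ is binomial with mean at least $N^\eta/2$. By Chebyshev's inequality it is at least $Nm_x(v)/4$ with probability $1-o(1)$, and then $\sum_ie^{\ell_i}\ge N^{1+c(x)}/4$. So, conditionally on $(X,Y_0,J)$, with probability $1-o(1)$,
$$
\iota\le G_X(\Delta_0)+\eta. \tag{A.5}
$$

**Step 2: The two views have comparable proxies.** Let $\mathcal E=\{J\le1-3\eta\}$. By (A.4), the set $\{y:G_x(\Delta(x,y))\ge1\}$ has mass at most $N^{\eta-1}$. Hence $\mathbb P(\mathcal E,\ G_X(\Delta_0)\ge1)\le N^{-2\eta}$. By exchangeability the same bound holds for $G_{Y_0}(\Delta_0)$.

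Put $A=1+2/(p\eta^2)$. On $\mathcal E\cap\{c(X)-c(Y_0)>A\}$, outside an event of probability $o(1)$,
$$
\iota\le G_{Y_0}(\Delta_0)+c(Y_0)-c(X)+\eta<2-A .
$$
The variable $1-\iota$ is nonnegative and has mean at most $1$. Markov's inequality and exchangeability therefore give
$$
\mathbb P\big(\mathcal E,\ |c(X)-c(Y_0)|>A\big)\le\frac2{A-1}+o(1)=p\eta^2+o(1).
$$
By Markov's inequality again, all anchors $x$ outside a set of mass $\eta+o(1)$ satisfy
$$
\mathbb P\big(|c(x)-c(Y_0)|>A\ \big|\ X=x,J=t\big)\le\eta \tag{A.6}
$$
for every value $t\le1-3\eta$ of $J$.

**Step 3: Doubling within classes.** For $i\in\mathbb Z$, let
$$
v_i=\inf\{v\ge0:G(v)\ge i\eta\},\qquad S_i=\{y:|c(y)-i\eta|\le A+2\},
$$
with $\inf\emptyset=\infty$. For each finite $v_i$, apply Lemma A.4 to the image of $\mu|_{S_i}$ under $f$, with $r=2e^{-v_i/2}$ and $\Gamma=e^{W/2}$. Each view lies in at most $(2A+4)/\eta+1$ classes, and $(4\Gamma+1)^dN^{-\eta}=o(1)$ because $d=o(L)$. So all $x$ outside a set of mass $o(1)$ satisfy
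$$
\mu\{y\in S_i:\Delta(x,y)\ge v_i-W\}\le N^\eta m_x(v_i)\qquad\text{whenever }x\in S_i,\ v_i<\infty. \tag{A.7}
$$
Applying the lemma to the image of $\mu$ with $r=2e^{-W/2}$ shows that, outside another set of mass $o(1)$,
$$
m_x(W)\ge N^{-\eta}. \tag{A.8}
$$

**Step 4: An admissible pair for each remaining anchor.** Fix $x$ satisfying (A.6)–(A.8). For $t\in[0,1-3\eta]$, let $i=i(t)$ be the integer with
$$
c(x)+t+2\eta\le i\eta<c(x)+t+3\eta .
$$
If $v_i<\infty$, then $G_x(v_i)\ge t+2\eta$, so (A.4) gives $m_x(v_i)\le N^{-t-2\eta}$. By (A.8), it follows that $v_i>W$, which also holds when $v_i=\infty$. In particular $v_i>0$, so $G(v_i)\le i\eta$ by continuity.

Set $u(t)=v_{i(t)}-W$ for $t\le1-3\eta$, and $u(t)=\infty$ otherwise. Set $G^*=\min\{G_x,1\}-3\eta\in\mathcal G$. Then $u$ is nondecreasing and $G^*(u(t)+W)\le t$ for all $t$. Thus $(G^*,u)$ is $W$-admissible.

**Step 5: The positive rarely exceeds depth $u(J)$.** Condition on $X=x$ and $J=t$, and suppose that $u(t)<\infty$. The class $S_{i(t)}$ contains every $y$ with $|c(x)-c(y)|\le A$, including $x$. By (A.6) and (A.7),
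$$
\mathbb P(\Delta_0>u(t)\mid x,t)\le\eta+N^t\cdot N^\eta\cdot N^{-t-2\eta}=\eta+o(1).
$$
This bound is trivial when $u(t)=\infty$. Together with (A.5), it shows that for large $K$ we have $\iota\le G^*(u(t))+4\eta$ with conditional probability at least $1-2\eta$. Since $\iota\le1$ always,
$$
\mathbb E[\iota\mid x,t]\le(1-2\eta)\big(G^*(u(t))+4\eta\big)+2\eta .
$$
Averaging over $J$ gives $\mathbb E[\iota\mid X=x]\le V_{T,W}(J)+6\eta$. Add the exceptional anchors and undo the rounding to get
$$
\mathbb E\iota\le V_{T,W}(J)+8\eta+o(1)
$$
for the original $J$. Since $\eta$ and $W$ were arbitrary, (a) follows. ∎

### A.6 Computing the Value of Each Type

*Proof of Proposition 2.7.*

**Gumbel.** Fix $W,\eta>0$ and put $\Gamma=W/\eta$. For large $n$, let
$$
G=\min\Big\{\frac{g-g(n)}{\Gamma\sigma(n)}-2\eta,\ 1\Big\},\qquad u(t)=n+\Gamma t .
$$
The convergence in (2.2) is locally uniform by monotonicity. So for large $n$ and all $t\in[0,1]$, we have $G(u(t)+W)\le t$ and $G(u(t))\ge t-3\eta$. Hence $V_T(J)=\mathbb EJ$.

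**Fréchet.** For the lower bound, fix $W$ and $t_0\in(0,1]$. Take $G=\min\{a(g-g(W)),t_0\}$, with $u(t)=0$ for $t<t_0$ and $u(t)=\infty$ otherwise. This pair is admissible, and its value tends to $t_0\mathbb P(J\ge t_0)$ as $a\downarrow0$.

For the upper bound, take $W$ from (A.2) and an admissible pair with $G=\min\{ag+b,h\}$. We may assume that $h>0$. The constraint at $t=0$ then forces $b\le0$. For $t<h$, the constraint reads $ag(u(t)+W)\le t-b$, and so
$$
G(u(t))\le\kappa(t-b)+b\le\kappa .
$$
Thus $\mathbb EG(u(J))\le\kappa+h\,\mathbb P(J\ge h)$. Let $\kappa\downarrow0$.

**Weibull.** Let $t_*=\operatorname{ess\,inf}J$. For the lower bound we may assume that $t_*>0$. Take $G=t_*(1+g/|g(W)|)$, with $u(t)=0$ for $t<t_*$ and $u(t)=\infty$ otherwise. This pair is admissible and has value $t_*$.

For the upper bound, fix $\eta>0$, take $W$ from (A.2), and consider an admissible pair with $G=\min\{ag+b,h\}$. Since $g\le0$, we may assume that $h\le b$. If $h\le t_*+2\eta$, the value is at most $t_*+2\eta$. Otherwise, for $t\le t_*+\eta$, the constraint gives $a|g(u(t)+W)|\ge b-t\ge\eta$. Hence
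$$
G(u(t))\le b-\frac{b-t}\kappa\le1-\eta\Big(\frac1\kappa-1\Big).
$$
Since $G(u(t))\le1$ for all $t$, the value is at most $1-\eta(1/\kappa-1)\,\mathbb P(J\le t_*+\eta)$. This is negative for small $\kappa$. So $V_T(J)\le t_*+2\eta$ for every $\eta>0$. ∎

### A.7 Completing the Proofs

*Proof of Theorem 3.1.* Combine Propositions A.5 and A.6 with $V_T(\Lambda/L)=\mathbb E\Lambda/L$. ∎

*Proof of Theorem 2.6(b).* In the *prefix hierarchy*, $\mathcal P_j$ partitions the strings by their first $\lceil j/\log2\rceil$ bits, for $j\le\lfloor L\rfloor$. Under the prefix law, $\Lambda\ge JL-2$. Proposition A.6 and (A.1) give
$$
I^T_{d,K}\ge I^T_{2,K}\ge L\,V_T(J)-2-\log(L+2).
$$
Part (a) gives the matching upper bound. ∎

*Proof of Theorem 2.6(c).* Write $\varphi(\beta)=\inf\{V_T(J):\mathbb EJ\ge\beta\}$. Suppose that $\liminf R_{d,K}(P_K)/L\ge\alpha>\beta$. Since $d\log d=o(L)$, Proposition A.5 gives, for large $K$, a hierarchy with $\mathbb E\Lambda/L\ge\beta$. Proposition A.6 then gives $I^T_{d,K}(P_K)\ge L\varphi(\beta)-\log(L+2)$. Hence $e_T(\alpha)\ge\varphi(\beta)$.

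Conversely, take $\beta_n<\alpha$ with $\beta_n\to\alpha$, and choose $J_n$ with $\mathbb EJ_n\ge\beta_n$ and $V_T(J_n)\le\varphi(\beta_n)+1/n$. For the prefix law of $J_n$, part (b) gives $I^T_{d,K}/L\to V_T(J_n)$. Part (b) for a Gumbel link, together with (2.1), gives $\liminf R_{d,K}/L\ge\beta_n$. Letting $n$ tend to infinity slowly enough with $K$ yields $e_T(\alpha)\le\sup_{\beta<\alpha}\varphi(\beta)$. ∎

*Proof of Theorem 2.4.* We compute $\varphi(\beta)$ for $0<\beta<1$ from Proposition 2.7. In the Gumbel case, $\varphi(\beta)=\beta$. In the Weibull case, a Bernoulli$(\beta)$ variable shows that $\varphi(\beta)=0$.

In the Fréchet case, $V_T(J)=r$ implies $\mathbb P(J\ge t)\le\min\{1,r/t\}$. Integrating over $t\in[0,1]$ gives $\mathbb EJ\le r(1+\log(1/r))$. Equality holds for $J=\min\{1,r/U\}$ with $U$ uniform on $[0,1]$, the equal-revenue distribution of auction theory. So $\varphi$ is the inverse of the continuous increasing map $r\mapsto r(1+\log(1/r))$. Apply Theorem 2.6(c). ∎

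## B. Characterization of Lossless Links

*Proof of Corollary 2.8.*

**Sufficiency.** Fix an integer $W\ge1$ and $\eta>0$. Choose $v_1<v_2$ for which the ratio in (2.3) is at most $\eta/W$, and let
$$
G=\min\Big\{\frac{g-g(v_1)}{g(v_2)-g(v_1)},\ 1\Big\}.
$$
Then $G(v+1)\le G(v)+\eta/W$ for all $v\ge v_1$. Let $u(t)$ be the least $v\ge v_1$ with $G(v)=t$. The pair $(G-\eta,u)$ is $W$-admissible and has value $\mathbb EJ-\eta$. So $V_T(J)=\mathbb EJ$ for every $J$, and Theorem 2.6(c) applies.

**Necessity.** Let $J$ be uniform on $[0,1]$. By Theorem 2.6(c), $V_T(J)\ge e_T(1/2)=1/2$. So for $0<\eta<1/10$ there is a $1$-admissible pair with
$$
\int_0^1\big(t-G(u(t))\big)\,dt\le\eta^2/2 .
$$
The integrand is nonnegative and $G\circ u$ is nondecreasing. Hence $G(u(t))\ge t-\eta$ for all $t\ge\eta$, since otherwise the interval $[t-\eta,t]$ would contribute more than $\eta^2/2$.

Put $v_1=u(1/3)$ and $v_2=u(2/3)$. Both are finite because $G(\infty)\ge1-\eta$. For $v\in[v_1,v_2]$, let $t=G(v)+2\eta\in[\eta,1]$. Then $G(u(t))>G(v)$, so $u(t)>v$. Admissibility gives $G(v+1)\le G(v)+2\eta<1-\eta$. In particular, the cap is inactive on $[v_1,v_2+1]$. Since $G(v_2)-G(v_1)\ge1/3-\eta$, the ratio in (2.3) is at most $2\eta/(1/3-\eta)$. Let $\eta\downarrow0$. ∎

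## C. Weibull Links under a Spectral Gap

The spectral gap forces some positive pairs to be far apart. A Weibull link penalizes these pairs so heavily that it must be nearly flat at slightly smaller distances.

*Proof of Theorem 3.2.* Write $Z=f(X)$ and $Z_i=f(Y_i)$. Up to a constant, the logit at distance $r$ is $-\psi(r)$, where $\psi=(|g|/\tau-b_0)_+$ for some $b_0\ge0$ and $g$ is evaluated at the corresponding depth. By (A.2) there is $A=A(T)>1$ with $\psi(r/A)\le\psi(r)/2$ for all $r\le2$. We may assume that the expected loss is at most $L$.

Let $B(z,b)$ be a smallest ball in $\mathbb R^d$ that contains $Z$ with probability at least $1-1/L$, so $b\le1$. If $b=0$, the binomial estimate in Step 1 of Proposition A.5 gives $R(f)\le1+\log2$, and we are done. Assume that $b>0$.

**Step 1: Some positives are far from their anchors.** Define
$$
F(y)=\chi(y)\,(y-z,\ b)\in\mathbb R^{d+1},\qquad\chi(y)=\min\{1,(3-|y-z|/b)_+\}.
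$$
This map is $5$-Lipschitz, has norm at most $4b$, and vanishes outside $B(z,3b)$.

If $|y-z|\le b$ and $|y-y'|\ge b$, then $|F(y)-F(y')|\ge b/3$. This is immediate when $|y'-z|\le2b$. Otherwise, compare the last coordinates if $\chi(y')\le2/3$, and the norms of the first $d$ coordinates if $\chi(y')>2/3$.

By minimality, every open ball of radius $b$ has mass at most $1-1/L$. So $|Z-z|\le b$ and $|Z-Z_1|\ge b$ hold together with probability at least $1/(2L)$. Put $\theta^2=\gamma/(900L)$. Applying the spectral gap to each coordinate of $F$ gives
$$
\mathbb E|F(Z)-F(Z_0)|^2\ge\frac{\gamma b^2}{18L}=50\theta^2b^2 .
$$
Hence $|F(Z)-F(Z_0)|>5\theta b$ with probability at least $25\theta^2/64$. On this event $|Z-Z_0|>\theta b$, and one of the two points lies in $B(z,3b)$. By exchangeability,
$$
\mathbb P\big(Z\in B(z,3b),\ |Z-Z_0|>\theta b\big)\ge\theta^2/6. \tag{C.1}
$$

**Step 2: Many negatives are much closer.** Let $k$ be the least integer with $2^k-1\ge12L/\theta^2$, and put $r=\theta b/A^k$. Partition $B(z,3b)$ into $D\le(13A^k/\theta)^d$ sets of diameter at most $r$. Let
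$$
m=\Big\lfloor\frac{\theta^2N}{12D}\Big\rfloor,\qquad H=\log\frac{24D}{\theta^2}=O_T\big(d\log(L/\gamma)\big).
$$
If $m=0$, then $L\le H$ and we are done. Otherwise $\log(N/m)\le H$.

Let $\mathcal F$ be the event that $Z$ lies in one of these sets together with at least $m$ negatives. Of the $N$ i.i.d. points $Z,Z_1,\dots,Z_K$, at most $Dm$ lie in sets that hold at most $m$ of them. Therefore
$$
\mathbb P\big(Z\in B(z,3b),\ \mathcal F^c\big)\le Dm/N\le\theta^2/12. \tag{C.2}
$$

**Step 3: The link is flat below distance $r$.** On $\mathcal F$, the loss is at least $\log m+\psi(|Z-Z_0|)-\psi(r)$. By (C.1) and (C.2), it is at least $(2^k-1)\psi(r)$ with probability at least $\theta^2/12$. The loss is nonnegative and has mean at most $L$, so $\psi(r)\le1$.

It follows that $L$ minus the loss is at most $H+1$ on $\mathcal F$, and it is always at most $L$. Since $\mathbb P(\mathcal F^c)\le1/L+\theta^2/12$, its expectation is at most $H+3$. ∎
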